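\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{assumptions}{Assumptions}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cP}{\mathcal P}
\newcommand{\cN}{\mathcal N}
\newcommand{\PR}{\mathcal P_{\mathrm{RE}}}
\newcommand{\PG}{\mathcal P_{\mathrm{FG}}}
\newcommand{\PF}{\mathcal P_{\mathrm{F}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Reg}{Reg}

\title{Random vs.\ fixed effects: how many design entries are needed to tune high-dimensional ridge regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many entries of an $n\times p$ design matrix must be read, given the response, to estimate the ridge penalty $\lambda_n^*=(p/n)\sigma^2/\tau^2$ to accuracy $\varepsilon$. We work in the linear model with $p/n\to\gamma\in(0,\infty)$, an unknown feature covariance of bounded norm, bounded fourth moments, and noise level $\sigma^2$ and signal strength $\tau^2$ of constant order. For $\varepsilon$ between $p^{-1/60}$ and a small constant, the optimal number is of order $p/\varepsilon^2$ under random effects. For deterministic signals that satisfy the condition of \citet{Dicker} up to a small multiple of $\varepsilon$, it is of order $p\log\log p/\varepsilon^2$ if the data are Gaussian and $p\log p/\varepsilon^2$ if they need not be. The lower bounds hold for all adaptive randomized procedures, already for a standard Gaussian design. Thus the two assumptions that \citet{SS} show to be unnecessary for consistency each have a computational price, whose order we identify. Under random effects, or for a standard Gaussian design, we also obtain matching bounds on the generalization error lost by tuning with a budget of at most $p^{1.03}$ entries.
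\end{abstract}

\section{Introduction}

When a penalized least squares problem is solved by a few matrix-vector products, choosing the penalty can easily cost more than the fit. Consider the linear model $y=X\beta+u$ with $n$ observations, $p$ features, noise variance $\sigma^2$ and isotropic random coefficients with $\E\|\beta\|_2^2=\tau^2$. The best ridge penalty is then $\lambda_n^*=\gamma_n\sigma^2/\tau^2$, where $\gamma_n=p/n$ \citep[see, for instance,][]{DW}. \citet{SS} prove that gradient descent with this penalty and a suitable step size approaches the optimal generalization error monotonically, so that the statistical problem left to solve is the estimation of $\lambda_n^*$. They use the moment estimators of \citet{Dicker}, which take $O(np(n\wedge p))$ operations. They also show that these estimators stay consistent without Gaussianity, and without random effects if $\beta$ satisfies a deterministic condition due to Dicker.

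It is known that this cost can be reduced. Randomized trace estimation brings it down to a few passes over $X$ \citep{WS}, and the trace term can be computed from a subset of the rows \citep{Zhou}. For isotropic features, $O(\sqrt p)$ rows already give constant accuracy \citep{Dicker,KV}. This amounts to $p^{3/2}$ entries, and fewer observations do not suffice (\citealp{VV}; see also \citealp[Proposition~2]{KV}). However, a procedure need not read whole rows. It may inspect the response and then request single entries of $X$ in an adaptive order. This form of access has been studied for learning the regression vector \citep{CSS,HK}, and a lower bound in it is also a lower bound on running time.

In this paper we find the order of the optimal number of entries for estimating $\lambda_n^*$ when $p$ and $n$ are proportional. It is nearly linear in $p$, and it is sensitive to exactly the two assumptions that make no difference for consistency. Giving up random effects costs a factor $\log\log p$. Giving up Gaussianity as well raises this factor to $\log p$. The reason is that a deterministic signal can spread its energy over about $\log p$ levels of sparsity, and each level requires its own search. With Gaussian data the search for sparse components is cheaper, because rows with an extreme response are unusually informative. Noise with exponential tails removes this advantage.

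The closest lower bounds that we know concern populations of coins. \citet{LV} determine the adaptive cost of estimating the proportion of positive coins when the gap between the biases is given. \citet{JHR} search for a single heavy coin with unknown gap and proportion, with bounds that match up to logarithmic factors. Our question concerns precisely such factors. Moreover, coins are independent and their flips are interchangeable, whereas the columns of $X$ are dependent given $y$ and the rows differ in value. \citet{MXJ} estimate the norm of a vector from noisy linear measurements, but allow arbitrary measurement directions in place of coordinates.

\subsection{Our contributions}

The model is specified in Section~\ref{sec:model}. We let $\gamma_n\to\gamma\in(0,\infty)$ and $p^{-1/60}\le\varepsilon\le\varepsilon_0$, and we require deterministic signals to satisfy Dicker's condition up to a small multiple of $\varepsilon$.

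\begin{itemize}
\item We show that the number of entries needed for accuracy $\varepsilon$ has the following order (cf.\ Theorem~\ref{thm:main}).
\begin{center}
\begin{tabular}{l|cc}
& Gaussian data & bounded fourth moments\\ \hline
random effects & $p/\varepsilon^2$ & $p/\varepsilon^2$\\
deterministic signal & $p\log\log p/\varepsilon^2$ & $p\log p/\varepsilon^2$
\end{tabular}
\end{center}
\item We give explicit procedures that attain these orders for an unknown feature covariance. Their operation count is of the same order as the number of entries they read (cf.\ Section~\ref{sec:upper}).
\item We prove the lower bounds for a standard Gaussian design. The proof rests on two lemmas. The first shows that the dependence between the columns given $y$ cannot be noticed within the relevant budgets. The second shows that no adaptive strategy can share its effort among the levels of sparsity (cf.\ Section~\ref{sec:lower}).
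\item For budgets up to $p^{1.03}$, we determine the order of the generalization error lost through tuning, under random effects and, for deterministic signals, under a standard Gaussian design (cf.\ Theorem~\ref{thm:regret}).
\end{itemize}

\subsection{Notation and definitions}

The rows of $X$ are $x_1,\dots,x_n$, its entries are $x_{ij}$, and $\hat\Sigma=X^\top X/n$. The ridge estimator is $\hat\beta(\lambda)=(\hat\Sigma+\lambda I_p)^{-1}X^\top y/n$. We use $\|\cdot\|_2$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|b\|_\Sigma^2=b^\top\Sigma b$. Minimum and maximum are $\wedge$ and $\vee$. Positive constants $c,C$ may change from line to line and depend only on $\gamma$ and on the constant $B$ below. An event holds \emph{with high probability} if its probability tends to one, uniformly in the objects under consideration.

\section{The cost of tuning parameter selection}\label{sec:main}

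\subsection{Model and assumptions}\label{sec:model}

Let $y=X\beta+u$ with $X=Z\Sigma^{1/2}$, and put $m_q=\tr(\Sigma^q)/p$ for $q\in\{1,2\}$. Fix a constant $B\ge200$ and numbers $\Delta_n\ge0$.

\begin{assumptions}\leavevmode
\begin{enumerate}[label=(A\arabic*)]
\item\label{A1} The matrix $\Sigma$ is deterministic and positive semidefinite, with $\|\Sigma\|_2\le B$ and $m_1\ge1/B$. The entries of $Z$ are independent, with mean zero, variance one and fourth moments at most $B$.
\item\label{A2} The vector $u$ is independent of $Z$. Its entries are independent, with mean zero, variance $\sigma^2\ge1/B$ and fourth moments at most $B$.
\item\label{A3} The vector $\beta$ is independent of $(Z,u)$. Its entries are independent, with mean zero, variance $\tau^2/p$ and $p^2\E\beta_j^4\le B$, where $\tau^2\ge1/B$.
\item\label{A4} The vector $\beta$ is deterministic, $\tau^2=\|\beta\|_2^2\in[1/B,B]$, and $|\beta^\top\Sigma^q\beta/\tau^2-m_q|\le\Delta_n$ for $q\in\{1,2\}$.
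\item\label{A5} The entries of $Z$ and $u$ are Gaussian.
\end{enumerate}
\end{assumptions}

We consider three classes of distributions, all subject to \ref{A1} and \ref{A2}, and attach a factor $\kappa_n$ to each:
\[
\begin{array}{lll}
\PR: & \text{random effects, \ref{A3}}, & \kappa_n=1,\\
\PG: & \text{fixed signal and Gaussian data, \ref{A4} and \ref{A5}}, & \kappa_n=\log\log n,\\
\PF: & \text{fixed signal, \ref{A4}}, & \kappa_n=\log n.
\end{array}
\]
For $\PR$ we set $\Delta_n=0$. For each class $\cP$, we write $\cP^\circ$ for the subclass in which $X$ has i.i.d.\ standard normal entries.

\begin{remark}[On the assumptions]
These are uniform versions of the conditions in \citet[Section~3]{SS}. We need neither moments beyond the fourth, nor densities, nor a limiting spectral distribution. On the other hand, we keep $\sigma^2$ and $\tau^2$ away from zero also for deterministic signals, because our target is their ratio. The last condition in \ref{A4} is that of \citet{Dicker}. For $\Sigma=I_p$ it holds for every $\beta$ with $\Delta_n=0$.
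\end{remark}

\subsection{Cost measure and main result}

A \emph{procedure} is given $y$ and an independent random seed. It reads entries of $X$ one at a time, choosing each position on the basis of everything seen so far, and finally returns a number $\hat\lambda$. No restriction is placed on its computations. Its \emph{cost} on $\cP$ is the supremum over $\cP$ of the expected number of reads. Let $Q_n(\varepsilon,\cP)$ be the infimum of the costs of all procedures with
\[
\sup_{\cP}\Prob\bigl(|\hat\lambda-\lambda_n^*|>\varepsilon\bigr)\le\tfrac14 .
\]

\begin{theorem}\label{thm:main}
Let $\gamma_n\to\gamma\in(0,\infty)$ and $\cP\in\{\PR,\PG,\PF\}$. There are $c,C,\varepsilon_0>0$ such that, for all sufficiently large $n$ and all $\varepsilon\in[p^{-1/60},\varepsilon_0]$ with $\Delta_n\le c\varepsilon$,
\[
c\,\frac{\kappa_np}{\varepsilon^2}\le Q_n(\varepsilon,\cP^\circ)\le Q_n(\varepsilon,\cP)\le C\,\frac{\kappa_np}{\varepsilon^2}.
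\]
For $\PR$, the lower bound remains true if $\beta$ and $u$ are also required to be Gaussian.
\end{theorem}

In particular, if $\Delta_n\to0$, then $\lambda_n^*$ can be estimated uniformly consistently with budget $Q$ if and only if $Q/(\kappa_np)\to\infty$. The cubic cost in \citet{SS} can therefore be lowered to any order above $\kappa_np$, and no further. The hard distributions in $\PF^\circ$ are quite regular: the design is Gaussian, and each error is the sum of a Gaussian and a Laplace variable. We have not optimized the exponent $1/60$, and we do not claim matching bounds for smaller $\varepsilon$.

\subsection{Generalization error of the tuned estimator}

Suppose that the penalty is chosen by a procedure and the ridge estimator is then computed from all the data. The generalization error lost in comparison with $\lambda_n^*$ is
\[
\Reg(\hat\lambda)=\E\|\hat\beta(\hat\lambda)-\beta\|_\Sigma^2-\E\|\hat\beta(\lambda_n^*)-\beta\|_\Sigma^2 .
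\]
The interval $K_n=[\gamma_nB^{-2},\gamma_nB^2]$ contains $\lambda_n^*$ throughout our classes.

\begin{theorem}\label{thm:regret}
Let $\gamma_n\to\gamma\in(0,\infty)$ and $\cP\in\{\PR,\PG^\circ,\PF^\circ\}$. There are $c,C>0$ such that, for all sufficiently large $n$ and $C\kappa_np\le Q\le p^{1.03}$,
\[
c\,\frac{\kappa_np}{Q}\le\inf_{\hat\lambda}\sup_{\cP}\Reg(\hat\lambda)\le C\,\frac{\kappa_np}{Q}.
\]
The infimum is over all procedures with values in $K_n$ and cost at most $Q$ on $\cP$.
\end{theorem}

Hence the lower bounds cannot be avoided by aiming directly at prediction, for example by some form of cross-validation on a subset of the entries.

\section{Procedures of optimal cost}\label{sec:upper}

\subsection{Estimation with random effects}

Let $n\ge24$, $N=\lfloor n/3\rfloor$ and $L=\lfloor\log_2N\rfloor-3$. The accuracy is governed by a number $k=2^{l_0}$, where $l_0\in\{0,\dots,L\}$. Write $\theta=\Sigma\beta$. As in \citet{Dicker}, we use that $\|\theta\|_2^2$ is close to $\tau^2m_2$ and that $\E y_i^2$ is close to $\sigma^2+\tau^2m_1$. From $y$ and $2k$ complete rows we compute
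\[
\hat v=\frac{\|y\|_2^2}{n},\qquad
\hat m_1=\frac1{kp}\sum_{i=1}^k\|x_i\|_2^2,\qquad
\hat m_2=\frac1{kp}\sum_{i=1}^k(x_i^\top x_{k+i})^2 .
\]
To estimate $\|\theta\|_2^2$, fix disjoint sets $J_0,J_1,J_2$ of $N$ rows each, draw independent uniform variables $U_1,\dots,U_p$ on $[0,1]$, and put
\[
\hat\theta^{(a)}=\frac1N\sum_{i\in J_a}y_ix_i,\qquad
S_j=\hat\theta_j^{(1)}\hat\theta_j^{(2)},\qquad
\hat S=\sum_{j=1}^p\mathbf 1\{U_j\le\pi_j\}\frac{S_j}{\pi_j}.
\]
This is the weighting of \citet{HT}. The inclusion probabilities $\pi_j\in(0,1]$ may depend on the rows in $J_0$, and $S_j$ is computed only if $U_j\le\pi_j$. With $[\,\cdot\,]$ denoting projection onto $[1/B,B]$, the estimators are
\begin{equation}\label{eq:est}
\hat\tau^2=\biggl[\frac{\hat S}{\hat m_2\vee B^{-2}}\biggr],\qquad
\hat\sigma^2=\bigl[\hat v-\hat m_1\hat\tau^2\bigr],\qquad
\hat\lambda=\gamma_n\frac{\hat\sigma^2}{\hat\tau^2}.
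\end{equation}
For $\PR$ we simply take $\pi_j=k/n$. The procedure then reads a few rows and a few columns of $X$.

\subsection{Estimation without random effects}

For a deterministic signal, $\pi_j$ should be of order at least $1\wedge k\theta_j^2$. We achieve this by sequential screening in the spirit of \citet{HCN}, run at every dyadic scale on a random set of columns. Trading the number of candidates against the effort per candidate in this way goes back to \citet{Levin}.

For $l\in\{l_0,\dots,L\}$ and $a\in\{1,2\}$ we choose disjoint blocks $I_{l,a}\subseteq J_0$ of size $b_l\le2^l$ and statistics $W_{j,l,a}$.
\begin{itemize}
\item For $\PF$, the blocks are fixed, $b_l=2^l$, and $W_{j,l,a}=2^{-l}\sum_{i\in I_{l,a}}y_ix_{ij}$.
\item For $\PG$, we order $J_0$ by decreasing $|y_i|$ and cut off consecutive blocks $I_{l_0,1},I_{l_0,2},I_{l_0+1,1},\dots$ from the top, with
\[
b_l=\Bigl\lceil\frac{2^l}{L+1-l}\Bigr\rceil,\qquad
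W_{j,l,a}=\frac{\sum_{i\in I_{l,a}}y_ix_{ij}}{\sum_{i\in I_{l,a}}y_i^2}.
\]
Preferring extreme responses is the idea behind selective genotyping \citep{LB}.
\end{itemize}
Column $j$ \emph{passes test $l$} if
\[
|W_{j,l',1}|\vee|W_{j,l',2}|\ge2^{-l/2}\qquad\text{for every } l'\in\{l,\dots,L\}.
\]
The stages $l'$ are evaluated in increasing order, and the test is abandoned at the first violation. Test $L+1$ is empty and is always passed. Let $\ell_j\ge l_0$ be the first test passed by column $j$, and set $\pi_j=k2^{-\ell_j}$.

Most of the $\pi_j$ are never computed. The procedure runs the tests $l=l_0,l_0+1,\dots$ only as long as $U_j\le k2^{-l}$, and it stops at the first pass. It reaches test $\ell_j$ if and only if $U_j\le\pi_j$, which is exactly when $\pi_j$ and $S_j$ are needed.

\begin{lemma}\label{lem:screen}
Fix $j$ and the blocks, of either size above. Suppose that the $W_{j,l,a}$ are independent, with a common mean $\vartheta$ and variances at most $C_02^{-l}$. Then
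\[
\E\bigl(\pi_j^{-1}-1\bigr)\le\frac Ck\bigl(n\wedge\vartheta^{-2}\bigr),
\]
and the expected number of reads needed for the $j$-th term of $\hat S$ is at most $Ck\bigl(1+n\vartheta^2+\sum_{l=l_0}^L2^{-l}b_l\bigr)$. Here $C$ depends only on $C_0$.
\end{lemma}

\begin{theorem}\label{thm:upper}
Let $n\ge24$ and $\gamma_n\ge1/B$. On each of the three classes, the corresponding procedure has cost at most $C\kappa_nkp$ and satisfies
\[
\E(\hat\tau^2-\tau^2)^2+\E(\hat\sigma^2-\sigma^2)^2\le C\Bigl(\frac{1+\gamma_n}{k}+\Delta_n^2\Bigr),
\]
where $C$ depends only on $B$.
\end{theorem}

The expected number of arithmetic operations is also $O(\kappa_nkp)$. Indeed, the blocks for $\PG$ can be found in time $O(n)$ by repeated linear-time selection, since level $l$ involves only the top $2^{l+2}$ rows. Theorem~\ref{thm:upper} does not require $\gamma_n$ to be bounded. With $k=2^L$ and $\Delta_n\to0$, the estimators \eqref{eq:est} are consistent for $n/B\le p=o(n^2)$. This is the upper range of \citet{Dicker} for Gaussian data and of \citet[Proposition~1]{KV} for isotropic data. For Dicker's own estimators under non-Gaussian designs, \citet[Theorem~3.12]{SS} reach $p=o(n^{5/4})$.

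\section{Lower bounds for adaptive procedures}\label{sec:lower}

Throughout this section $\gamma_n\to\gamma\in(0,\infty)$ and $d=p^{-24/25}$. Procedures read exactly $Q\le p^{26/25}$ distinct entries. The \emph{transcript} is the sequence of the positions and values read.

\subsection{Decoupling of the columns}

If $x\sim\cN(0,I_p)$ and $\xi$ is the sum of $\beta^\top x$ and independent centered Gaussian noise, with $\Var\xi=1$, then $x$ given $\xi$ is $\cN(\xi\beta,I_p-\beta\beta^\top)$. The term $\beta\beta^\top$ is not small. Someone who knew $\beta$ could detect it from a bounded number of complete rows, which is well within our budgets. It becomes negligible only after averaging over $\beta$.

\begin{lemma}\label{lem:dec}
Let $\xi\in\mathbb R^n$ satisfy $\|\xi\|_\infty\le\log p$. Let $\beta_j\sim\cN(0,\alpha_j)$ be independent, with $0\le\alpha_j\le d$ and $\sum_j\alpha_j\le1/3$. Given $\beta$, let the rows of $X$ be independent with
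\[
x_i\sim\cN(\xi_i\beta,I_p)\ \text{ under }P_0,\qquad
x_i\sim\cN(\xi_i\beta,I_p-\beta\beta^\top)\ \text{ under }P_1,
\]
where $P_1$ is arbitrary on $\{\|\beta\|_2^2>1/2\}$. Then the total variation distance between the two laws of the transcript tends to zero, uniformly in $\xi$, in $(\alpha_j)$ and in the procedure, which may know $\xi$ and $(\alpha_j)$.
\end{lemma}

\subsection{Information on the signal strength}

We define the least favorable signals through i.i.d.\ labels $\delta_1,\dots,\delta_p$. For $\PR$ let $\delta_j=1/p$. For the other two classes let $M=\lfloor(\log_2p)/25\rfloor$ and
\[
\Prob(\delta_j=2^r/p)=w_r2^{-r}\quad(1\le r\le M),\qquad
w_r=\begin{cases}\bigl(r\sum_{s=1}^Ms^{-1}\bigr)^{-1}&\text{for }\PG,\\ 1/M&\text{for }\PF,\end{cases}
\]
with $\delta_j=0$ otherwise. In these two cases $\Prob(\delta_j=0)\ge1/2$. In all three cases $\E\delta_j=1/p$ and $\delta_j\le d$. Put $\chi=1$ for $\PF$ and $\chi=0$ otherwise.

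For $a\in[1/16,1/4]$, the experiment $\mathcal E_a$ is as follows. Given the labels, the $\beta_j\sim\cN(0,a\delta_j)$ are independent, and
\[
x_{ij}=\xi_i\beta_j+e_{ij},\qquad y_i=\xi_i+\chi\zeta_i .
\]
The $\xi_i$ and $e_{ij}$ are standard normal and the $\zeta_i$ have density $e^{-|z|}/2$. These variables are independent of each other, of $\beta$ and of the labels. The procedure sees $y$ and reads entries of $X$, but it is not told the labels.

\begin{lemma}\label{lem:info}
For $a,a'\in[1/16,1/4]$, the total variation distance between the joint laws of $y$, the seed and the transcript in $\mathcal E_a$ and $\mathcal E_{a'}$ is at most
\[
C|a-a'|\sqrt{\frac{Q}{\kappa_np}}+o(1),
\]
uniformly in $a$, $a'$ and the procedure.
\end{lemma}

The weights $w_r$ are suggested by the following count. To find a coordinate of a signal with $p2^{-r}$ equal nonzero entries, one has to try about $2^r$ columns, each on rows with $\sum_i\xi_i^2\approx p2^{-r}$. If $\xi$ is observed, about $p2^{-r}/r$ extreme rows suffice, so level $r$ costs $p/r$. If $\xi$ is masked by Laplace noise, extreme responses are mostly due to $\zeta$, and level $r$ costs $p$. Lemma~\ref{lem:info} shows that these costs add up over $r\le M$ for every adaptive procedure. As in \citet{LV}, the proof splits the information into contributions of single columns. The additional step is a change of measure by which all levels are charged to the same run of the procedure.

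\appendix

\section{Proofs of Section~\ref{sec:main}}

We repeatedly use two bounds that follow by expanding the products. If $z$ has independent centered entries with fourth moments at most $b$, then
\begin{equation}\label{eq:mom}
\E(t^\top z)^4\le3b\|t\|_2^4,\qquad \Var(z^\top Az)\le Cb\|A\|_F^2
\end{equation}
for every deterministic vector $t$ and matrix $A$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For the upper bound, let $k$ be the smallest power of two above a large constant times $\varepsilon^{-2}$. Then $k\le2^L$ for large $n$. Since the ratio is a Lipschitz function on $[1/B,B]^2$, the claim follows from Theorem~\ref{thm:upper} and Markov's inequality.

For the lower bound, suppose that a procedure has error probability at most $1/4$ and cost at most $Q_0=c_1\kappa_np/\varepsilon^2$ on $\cP^\circ$, where $c_1\in(0,1)$ is chosen below. Stop it after $Q=\lceil20Q_0\rceil$ reads, and add unused reads if necessary. By Markov's inequality the error probability is now at most $0.3$. Since $\varepsilon^{-2}\le p^{1/30}$, we have $Q\le p^{26/25}$ for large $n$.

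\emph{Step 1: two mixtures that the procedure distinguishes.}
For $h\in[1/8,1/4]$ define a law $\mathbb M_h$ as follows. Draw the labels and then independent $\beta_j\sim\cN(0,h\delta_j)$. Independently draw $V$ uniformly from $[1,2]$, a standard Gaussian matrix $X$, a vector $\tilde u\sim\cN(0,I_n)$ and the Laplace vector $\zeta$. Put
\[
u=(V-\|\beta\|_2^2)^{1/2}\tilde u+\chi V^{1/2}\zeta,\qquad
\lambda_h(V)=\gamma_n\Bigl(\frac{(1+2\chi)V}{h}-1\Bigr).
\]
We have $\E(\|\beta\|_2^2-h)^2\le3h^2\sum_j\E\delta_j^2\le d$. Hence $\|\beta\|_2^2\in[1/16,1/2]$ with high probability, and the definition of $u$ outside this event is immaterial.

For $\PG$ and $\PF$, the law of the data given such a $\beta$ and $V$ belongs to $\cP^\circ$, because $\sigma^2\ge1/2$ and $\E u_i^4\le12+48+96\le B$. Its penalty is
\[
\lambda_n^*=\gamma_n\bigl((1+2\chi)V/\|\beta\|_2^2-1\bigr)=\lambda_h(V)+O_{\Prob}(\sqrt d).
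\]
For $\PR$, mix instead the Gaussian members with $\tau^2=h$ over $\sigma^2$ uniform on $[1-h,2-h]$, and put $V=\sigma^2+\|\beta\|_2^2$. Given $\beta$, this $V$ is uniform on $[1,2]$ shifted by $\|\beta\|_2^2-h$. The joint law of $(\beta,V,X,y)$ is therefore within total variation distance $\E|\|\beta\|_2^2-h|+o(1)=o(1)$ of $\mathbb M_h$. Again $\lambda_n^*=\gamma_n(V-\|\beta\|_2^2)/h=\lambda_h(V)+O_{\Prob}(\sqrt d)$. As $\sqrt d=o(\varepsilon)$, in all three cases
\[
\mathbb M_h\bigl(|\hat\lambda-\lambda_h(V)|\le2\varepsilon\bigr)\ge0.7-o(1).
\]
Take $h_0=1/8$ and $h_1=1/8+\varepsilon/(4\gamma_n)$, which is at most $1/4$ if $\varepsilon_0$ is small. Then $\lambda_{h_0}(V)-\lambda_{h_1}(V)\ge32\gamma_n(h_1-h_0)=8\varepsilon$. Thus the laws of $(V,\hat\lambda)$ under $\mathbb M_{h_0}$ and $\mathbb M_{h_1}$ have total variation distance at least $0.4-o(1)$.

\emph{Step 2: the mixtures are close.}
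Condition on $V$ and put
\[
\tilde\beta=V^{-1/2}\beta,\qquad \xi=X\tilde\beta+(1-\|\tilde\beta\|_2^2)^{1/2}\tilde u .
\]
Given the labels and any $\beta$ with $\|\beta\|_2^2\le1/2$, we have $\xi\sim\cN(0,I_n)$. Given also $\xi$, the rows of $X$ are independent with laws $\cN(\xi_i\tilde\beta,I_p-\tilde\beta\tilde\beta^\top)$. Moreover $y=V^{1/2}(\xi+\chi\zeta)$. With high probability, $\|\xi\|_\infty\le\log p$ and $\sum_jh\delta_j/V\le1/3$, since $\sum_j\delta_j$ has mean one and variance at most $d$.

Apply Lemma~\ref{lem:dec} with $\alpha_j=h\delta_j/V$, conditionally on $\xi$, $\zeta$, the labels and the seed. It shows that the joint law of $V^{-1/2}y$, the seed and the transcript is within $o(1)$ of the corresponding law in $\mathcal E_{h/V}$. By Lemma~\ref{lem:info}, the distance in Step~1 is at most
\[
C\varepsilon\sqrt{Q/(\kappa_np)}+o(1)\le C\sqrt{c_1}+o(1).
\]
This is a contradiction if $c_1$ is small enough.
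\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:regret}]
Put $f(\lambda)=(\hat\beta(\lambda)-\hat\beta(\lambda_n^*))^\top\Sigma(\hat\beta(\lambda_n^*)-\beta)$. We first show that
\begin{equation}\label{eq:cross}
\E\sup_{\lambda\in K_n}|f(\lambda)|\le Cn^{-1/2}.
\end{equation}
In $\PG^\circ$ and $\PF^\circ$, the design is rotation invariant. Hence the law of the function $f$ is unchanged if $\beta$ is drawn uniformly from the sphere of radius $\tau$, independently of $(X,u)$. For the proof of \eqref{eq:cross} we may thus assume $\E\beta\beta^\top=\tau^2I_p/p$ in all cases. Then
\[
\E\bigl[(\hat\beta(\lambda_n^*)-\beta)y^\top\,\big|\,X\bigr]
=(\hat\Sigma+\lambda_n^*I_p)^{-1}\frac{X^\top}{n}\Bigl(\frac{\tau^2}{p}XX^\top+\sigma^2I_n\Bigr)-\frac{\tau^2}{p}X^\top=0,
\]
so that $\E[f'(\lambda)\mid X]=0$.

Let $w=(\beta,u/\sqrt n)\in\mathbb R^{p+n}$. By the singular value decomposition of $X$, both $\hat\beta(\lambda)$ and its derivative are linear in $w$ with operator norm at most $C$, for every $X$ and $\lambda\in K_n$. Therefore $f'(\lambda)=w^\top Aw$ for a symmetric $A=A(X,\lambda)$ with $\|A\|_F^2\le Cn$. Its conditional variance is at most $C/n$. Under \ref{A3} this is \eqref{eq:mom}. In the spherical case, use \eqref{eq:mom} for the part that is quadratic in $u$, second moments for the bilinear part, and the standard bound $\Var(\beta^\top A'\beta)\le2\tau^4\|A'\|_F^2/p^2$ for the rest. Since $f(\lambda_n^*)=0$, integrating $\E|f'|$ over $K_n$ gives \eqref{eq:cross}. Consequently, for every procedure with values in $K_n$,
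\begin{equation}\label{eq:pyth}
\Reg(\hat\lambda)=\E\|\hat\beta(\hat\lambda)-\hat\beta(\lambda_n^*)\|_\Sigma^2+O(n^{-1/2}).
\end{equation}
The remainder is $o(\kappa_np/Q)$.

The expectation in \eqref{eq:pyth} is at most $C\E[(\hat\lambda-\lambda_n^*)^2\|w\|_2^2]\le C\E(\hat\lambda-\lambda_n^*)^2+Cn^{-1/2}$, because $\|w\|_2^2$ has bounded mean and variance $O(1/n)$. The upper bound follows from Theorem~\ref{thm:upper}, with $\Delta_n=0$ and the largest $k$ whose cost bound is at most $Q$.

For the lower bound, let $\varepsilon^2$ be a small constant times $\kappa_np/Q$, so that $\varepsilon\in[p^{-1/60},\varepsilon_0]$ for large $n$. By Theorem~\ref{thm:main}, some member with standard Gaussian design has $\Prob(|\hat\lambda-\lambda_n^*|>\varepsilon)>1/4$. For such members, $\|\hat\Sigma\|_2\le C$ with high probability. Also $\|X^\top y\|_2/n\ge\beta^\top X^\top y/(n\|\beta\|_2)\ge c$ with high probability, by Chebyshev's inequality. Since
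\[
\hat\beta(\hat\lambda)-\hat\beta(\lambda_n^*)=(\lambda_n^*-\hat\lambda)(\hat\Sigma+\hat\lambda I_p)^{-1}(\hat\Sigma+\lambda_n^*I_p)^{-1}X^\top y/n,
\]
the expectation in \eqref{eq:pyth} is at least $c\varepsilon^2$.
\end{proof}

\section{Proofs of Section~\ref{sec:upper}}

\begin{proof}[Proof of Lemma~\ref{lem:screen}]
Suppose that $2^l\vartheta^2\ge4$. Stage $l'$ of test $l$ can fail only if both statistics deviate from $\vartheta$ by at least $|\vartheta|/2$. By Chebyshev's inequality this has probability at most $(4C_02^{-l'}/\vartheta^2)^2$. Summing over $l'\ge l$ gives $\Prob(\ell_j>l)\le1\wedge C(2^l\vartheta^2)^{-2}$, a bound that is trivial if $2^l\vartheta^2<4$. The first claim follows from
\[
k\,\E(\pi_j^{-1}-1)=\sum_{l=l_0}^L2^l\,\Prob(\ell_j>l)\le C(n\wedge\vartheta^{-2}).
\]

Let $D_l$ be the number of reads that test $l$ would take, plus $2N$ if it is passed. It is independent of $U_j$, so the expected number of reads is at most $\sum_{l=l_0}^{L+1}k2^{-l}\E D_l$. The term $l=L+1$ is at most $16k$. Since $D_l\le n$, the terms with $2^{-l}<4\vartheta^2$ contribute at most $8kn\vartheta^2$.

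For the remaining $l\le L$ we have $|\vartheta|\le2^{-l/2}/2$, so stage $l+r$ is passed with probability at most $8C_02^{-r}$. By independence, the first $s$ stages are passed with probability at most $q_s=\prod_{r=0}^{s-1}(1\wedge8C_02^{-r})$, and $\sum_{s\ge0}4^sq_s\le C$. Both choices of block size satisfy $2N\le32b_L$ and $b_{l+s}\le4^sb_l$, the latter because $(L+1-l)/(L+1-l-s)\le1+s\le2^s$. Hence
\[
\E D_l\le\sum_{s=0}^{L-l}2b_{l+s}q_s+32b_Lq_{L-l}\le Cb_l .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\emph{Step 1: reduction to the sampling variance.}
As $m_2\ge m_1^2\ge B^{-2}$, the definition \eqref{eq:est} gives
\[
|\hat\tau^2-\tau^2|+|\hat\sigma^2-\sigma^2|\le C\bigl(|\hat S-\tau^2m_2|+|\hat v-\sigma^2-\tau^2m_1|+|\hat m_1-m_1|+|\hat m_2-m_2|\bigr).
\]
The estimators $\hat m_1$ and $\hat m_2$ are unbiased. Their variances are at most $C/k$, because $\E\|x_i\|_2^4\le Cp^2$ and, by \eqref{eq:mom}, $\E(x_i^\top x_{k+i})^4\le C\E\|x_{k+i}\|_2^4$. For $q\in\{1,2\}$ we have $\E(\beta^\top\Sigma^q\beta-\tau^2m_q)^2\le C(1/p+\Delta_n^2)$, by \ref{A4} or \eqref{eq:mom}. In all cases $\E\|\beta\|_2^4\le C$.

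Now condition on $\beta$. By \eqref{eq:mom}, $\E y_i^4\le C(1+\|\beta\|_2^4)$, so $\hat v$ has mean $\sigma^2+\beta^\top\Sigma\beta$ and variance at most $C(1+\|\beta\|_2^4)/n$. By the Cauchy--Schwarz inequality, $\E(y_it^\top x_i)^2\le C(1+\|\beta\|_2^2)\|t\|_2^2$ for all $t$. The vectors $\hat\theta^{(1)},\hat\theta^{(2)}$ are thus independent, with mean $\theta$ and covariances $\Gamma_a$ of spectral norm at most $C(1+\|\beta\|_2^2)/n$. It follows that $\sum_jS_j$ has mean $\beta^\top\Sigma^2\beta$ and variance
\[
\tr(\Gamma_1\Gamma_2)+\theta^\top(\Gamma_1+\Gamma_2)\theta\le C(1+\|\beta\|_2^4)\frac{1+\gamma_n}{n},
\]
and that $\E S_j^2\le C\bigl(\theta_j^4+(1+\|\beta\|_2^4)/n^2\bigr)$.

Given all the data, $\hat S$ has mean $\sum_jS_j$ and variance $\sum_j(\pi_j^{-1}-1)S_j^2$. Since $k\le n\le Bp$, it remains to bound the cost and to show that
\begin{equation}\label{eq:ht}
\E\sum_j(\pi_j^{-1}-1)S_j^2\le C(1+\gamma_n)/k .
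\end{equation}
Computing $\hat m_1$ and $\hat m_2$ takes $2kp$ reads.

\emph{Step 2: the class $\PR$.}
Here $\E\theta_j^4\le C/p^2$ by \eqref{eq:mom}. The left side of \eqref{eq:ht} is at most $C(np/k)(p^{-2}+n^{-2})$, as required. The expected number of reads for $\hat S$ is at most $kp$.

\emph{Step 3: the class $\PF$.}
Lemma~\ref{lem:screen} applies with $\vartheta=\theta_j$, and $\pi_j$ is independent of $S_j$. The left side of \eqref{eq:ht} is therefore at most
\[
\frac Ck\sum_j(n\wedge\theta_j^{-2})(\theta_j^4+n^{-2})\le\frac Ck\bigl(\|\theta\|_2^2+\gamma_n\bigr).
\]
The cost is at most $Ck\bigl(p+n\|\theta\|_2^2+p(L+1)\bigr)\le Ckp\log n$.

\emph{Step 4: the class $\PG$.}
Let $v=\Var y_i\in[1/B,C]$. The hazard rate of the standard normal law at $t\ge0$ is at most $1+t$, so $\Prob(y_i^2\ge vt^2)\ge e^{-t-t^2/2}$. For $s\ge1$ this gives
\[
\Prob(y_i^2\ge vs/25)\ge e^{-0.22s}\ge(4/5)^s .
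\]
Take $s=L+1-l$. The blocks of level $l$ lie among the top $2^{l+2}\le N2^{-s}$ rows of $J_0$. The number of $i\in J_0$ with $y_i^2\ge vs/25$ is binomial with mean at least $N(4/5)^s\ge(1.6\,N2^{-s})\vee N^{2/3}$. By Chernoff's bound, outside an event of probability at most $ne^{-cn^{2/3}}$,
\[
\sum_{i\in I_{l,a}}y_i^2\ge b_lvs/25\ge v2^l/25\qquad\text{for all $l$ and $a$.}
\]
Given $(y_i)_{i\in J_0}$, the entries $x_{ij}$, $i\in J_0$, are independent with means $\theta_jy_i/v$ and variances at most $B$. Outside the exceptional event, Lemma~\ref{lem:screen} therefore applies conditionally, with $\vartheta=\theta_j/v$ and $C_0=25B^2$. The exceptional event contributes at most $C/n$ to $\E\pi_j^{-1}$ and at most $C$ to the expected reads in a column, since both quantities are always at most $Cn^2$. We conclude as in Step~3, now using
\[
\sum_{l=l_0}^L2^{-l}b_l\le\sum_{l=0}^L\Bigl(\frac1{L+1-l}+2^{-l}\Bigr)\le C\log\log n .\qedhere
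\]
\end{proof}

\section{Proofs of Section~\ref{sec:lower}}

We begin with some facts about the model $x_{ij}=\xi_i\beta_j+e_{ij}$, with fixed $\xi$, independent $\beta_j\sim\cN(0,\alpha_j)$, standard normal $e_{ij}$ and a deterministic procedure. Let $\mathcal F_t$ be generated by the first $t$ reads. Put $T_j=\sum_i\xi_i^2$ and $G_j=\sum_i\xi_ix_{ij}$, where the sums run over the entries of column $j$ read by time $t$. Each position is determined by the earlier reads. Hence the likelihood of the transcript relative to $\beta=0$ is $\prod_j\exp(\beta_jG_j-\beta_j^2T_j/2)$. Given $\mathcal F_t$, the $\beta_j$ are thus independent $\cN(\mu_j,\rho_j)$, where
\begin{equation}\label{eq:post}
\rho_j=\frac{\alpha_j}{1+\alpha_jT_j},\qquad \mu_j=\rho_jG_j .
\end{equation}
The process $\mu_j$ is a martingale with conditionally Gaussian increments and predictable quadratic variation $\alpha_j-\rho_j$. If, for each $j$, a square integrable martingale starts at zero and moves only when column $j$ is read, then these martingales are orthogonal, since no two of them move at the same time. Unless a time is specified, all quantities are evaluated at $t=Q$.

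\begin{proof}[Proof of Lemma~\ref{lem:dec}]
We may fix the seed. Let $R=\lceil p^{21/25}\rceil$, $H=p^{1/5}$ and $\eta=p^{-1/4}$. Call the first $R$ reads in a row \emph{early} and the others \emph{late}. At most $Q/R\le H$ rows receive late reads. We introduce an intermediate law $P_*$. Given $\beta$ with $\|\beta\|_2^2\le1/2$, early reads are answered from a matrix with law $P_0(\cdot\mid\beta)$ and late reads from an independent matrix with law $P_1(\cdot\mid\beta)$. For other $\beta$, let $P_*$ agree with $P_0$. Under all three laws write $e_{ij}=x_{ij}-\xi_i\beta_j$.

\emph{Step 1: $P_*$ is close to $P_1$.}
With high probability, $\|\beta\|_2^2\le1/2$ and $b=\|\beta\|_\infty^2\le d\log^2p$. Fix such a $\beta$. For a set $S$ of positions in row $i$, put $\varphi_S=\sum_{j\in S}\beta_j^2$ and $g_S=\sum_{j\in S}\beta_je_{ij}$. Under $P_1$, Gaussian conditioning shows that $e_{ij}$, $j\notin S$, given the entries in $S$ has law
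\[
\cN\Bigl(-\frac{\beta_jg_S}{1-\varphi_S},\ 1-\frac{\beta_j^2}{1-\varphi_S}\Bigr).
\]
Suppose that $(i,j)$ is read next, and let $S'$ and $S''$ be the early and late positions already read in row $i$. Under $P_1$ the display applies with $S=S'\cup S''$. Under $P_*$ it applies with $S=S''$ to a late read, whereas an early read has law $\cN(0,1)$. In both cases the means differ by at most $|\beta_j|(2|g_{S'}|+4\varphi_{S'}|g_{S''}|)$. The variances lie in $[1/2,1]$ and differ by at most $2\beta_j^2$. Since $\varphi_{S'}^2\le Rb$, the conditional Kullback--Leibler divergence of this read is at most
\[
Cb\bigl(g_{S'}^2+Rb\,g_{S''}^2+b\bigr).
\]
Under $P_*$, in each row, the processes $g_{S'}$ and $g_{S''}/(1-\varphi_{S''})$ are martingales with conditionally Gaussian increments. Their total conditional variances are at most $Rb$ and $2$, so they are sub-Gaussian with these variance factors at every time. Maximizing over rows and times gives $\E\max g_{S'}^2\le CRb\log p$ and $\E\max g_{S''}^2\le C\log p$. By the chain rule, the divergence of the transcript law under $P_*(\cdot\mid\beta)$ from that under $P_1(\cdot\mid\beta)$ is at most
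\[
CQRb^2\log p\le Cp^{-1/25}\log^5p\to0 .
\]
Pinsker's inequality and averaging over $\beta$ complete this step.

\emph{Step 2: typical transcripts under $P_0$.}
From now on expectations refer to $P_0$. Let $\mathcal H$ be the set of rows with late reads. For $i\in\mathcal H$, let $S_i$ be the final set of late positions, and put $\varphi_i=\varphi_{S_i}$ and $g_i=g_{S_i}$. Denote their means given $\mathcal F_Q$ by $\bar\varphi_i$ and $\bar g_i$. We claim that, with high probability,
\begin{equation}\label{eq:typ}
\|\mu\|_2^2+\sum_j(\alpha_j-\rho_j)\le\eta,\qquad
\max_{i\in\mathcal H}\sum_{j\in S_i}\alpha_j(x_{ij}^2-1)\le\eta,\qquad
\max_{i\in\mathcal H}|\bar g_i|\le\eta .
\end{equation}
The first bound follows from Markov's inequality and
\[
\E\|\mu\|_2^2=\E\sum_j(\alpha_j-\rho_j)\le d^2Q\log^2p\le p^{-22/25}\log^2p .
\]
For the other two, note that $\max|e_{ij}|\le\log p$ and $\|\beta\|_\infty\le\sqrt d\log p$ outside an event whose probability decays faster than any power of $p$. These bounds imply $\max|x_{ij}|\le2\log p$.

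Write $x_{ij}^2-1=(e_{ij}^2-1)+\xi_i\beta_j(2e_{ij}+\xi_i\beta_j)$. With high probability, the second term contributes at most $C\sqrt d\log^3p=o(\eta)$ to each weighted sum in \eqref{eq:typ}. Fix $m\le H$ and let $i$ be the $m$-th row to receive a late read; if there is no such row, the sums below are zero. Whether a given read is a late read of this row is determined by the earlier reads. Hence $\sum_{j\in S_i}\alpha_j(e_{ij}^2-1)$ is the final value of a martingale, with second moment at most $2\sum_j\alpha_j^2\le d$. As $Hd/\eta^2\to0$, Chebyshev's inequality and a union bound over $m$ give the second bound in \eqref{eq:typ}.

For the same row $i$, let $M_j(t)$ be zero until $(i,j)$ is read late, and from then on let
\[
M_j(t)=\E[\beta_je_{ij}\mid\mathcal F_t]=\mu_jx_{ij}-\xi_i(\mu_j^2+\rho_j).
\]
This is a martingale, because the error $e_{ij}$ of an unread entry is centered and independent of $\beta$ and the past. It moves only when column $j$ is read, and $\bar g_i=\sum_jM_j(Q)$. By Jensen's inequality, $\E(\mu_j^2+\rho_j)^2\le\E\beta_j^4=3\alpha_j^2$. Orthogonality therefore gives
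\[
\E\bar g_i^2\le2\,\E\bigl[\|\mu\|_2^2\max_{i',j}x_{i'j}^2\bigr]+2d\log^2p\le Cp^{-22/25}\log^4p ,
\]
where the event $\{\max|x_{i'j}|>2\log p\}$ is negligible by the Cauchy--Schwarz inequality. Since $Hp^{-22/25}/\eta^2=p^{-0.18}$, the third bound in \eqref{eq:typ} follows.

\emph{Step 3: $P_*$ is close to $P_0$.}
Given $\beta$ with $\|\beta\|_2^2\le1/2$, the likelihood ratio of the transcript under $P_*$ relative to $P_0$ is
\[
\Lambda=\prod_{i\in\mathcal H}(1-\varphi_i)^{-1/2}\exp\Bigl(-\frac{g_i^2}{2(1-\varphi_i)}\Bigr).
\]
Fix a transcript satisfying \eqref{eq:typ} and define
\[
\mathcal A=\bigl\{\|\beta\|_2^2\le1/2\ \text{ and }\ |\varphi_i-\bar\varphi_i|\le\eta\text{ for all }i\in\mathcal H\bigr\}.
\]
The likelihood ratio of the transcript laws averaged over $\beta$ is at least $\E[\Lambda\mathbf 1_{\mathcal A}\mid\mathcal F_Q]$. It suffices to show that this is at least $1-o(1)$, since total variation distance is the $P_0$-mean of the positive part of one minus the likelihood ratio.

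Under the posterior \eqref{eq:post}, the norm of any subvector of $\beta$ is a $\sqrt d$-Lipschitz function of a standard Gaussian vector. Its second moment is at most $1/3+\eta$, and its mean is within $\sqrt d$ of the square root of that moment. Gaussian concentration gives
\[
\Prob(\mathcal A^c\mid\mathcal F_Q)\le2(H+1)e^{-c\eta^2/d},\qquad \eta^2/d=p^{0.46}.
\]
Let $Y_i=\sum_{j\in S_i}x_{ij}(\beta_j-\mu_j)$. Under the posterior, $(Y_i)_{i\in\mathcal H}$ is a centered Gaussian vector, and by \eqref{eq:typ} its variances satisfy
\[
s_i=\sum_{j\in S_i}\rho_jx_{ij}^2\le\sum_{j\in S_i}\alpha_j+\eta\le\bar\varphi_i+2\eta .
\]
We have $g_i=Y_i+\bar g_i-\xi_i(\varphi_i-\bar\varphi_i)$, so $g_i^2\le(1+\eta)Y_i^2+C\eta\log^2p$ on $\mathcal A$. Hence $\Lambda\ge e^{-CH\eta\log^2p}\bar\Lambda$ on $\mathcal A$, where, for a suitable constant $C_1$,
\[
\bar\Lambda=\prod_{i\in\mathcal H}(1-\bar\varphi_i)^{-1/2}\exp\Bigl(-\frac{(1+C_1\eta)Y_i^2}{2(1-\bar\varphi_i)}\Bigr)\le2^{H/2}.
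\]
A centered Gaussian vector $Y'$ with covariance $\Gamma$ satisfies $\E e^{-\|Y'\|_2^2/2}=\det(I+\Gamma)^{-1/2}\ge\prod_i(1+\Gamma_{ii})^{-1/2}$, by Hadamard's inequality. Thus
\[
\E[\bar\Lambda\mid\mathcal F_Q]\ge\prod_{i\in\mathcal H}\bigl(1-\bar\varphi_i+(1+C_1\eta)s_i\bigr)^{-1/2}\ge e^{-CH\eta}.
\]
Since $H\eta=p^{-1/20}$, we obtain
\[
\E[\Lambda\mathbf 1_{\mathcal A}\mid\mathcal F_Q]\ge e^{-CH\eta\log^2p}\bigl(e^{-CH\eta}-2^{H/2}\Prob(\mathcal A^c\mid\mathcal F_Q)\bigr)=1-o(1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:info}]
Let $\Xi$ be the event that
\begin{equation}\label{eq:Xi}
\sum_{i\in I}\xi_i^2\le16|I|\log(en/|I|)\qquad\text{for all nonempty } I\subseteq\{1,\dots,n\}.
\end{equation}
We have $\Prob(\sum_{i\in I}\xi_i^2>t)\le2^{|I|/2}e^{-t/4}$, and there are at most $(en/m)^m$ sets of size $m$. So $\Prob(\Xi^c)\le\sum_{m=1}^n(en/m)^{-2m}\le1/n$. On $\Xi$ we have $\|\xi\|_\infty\le\log p$ for large $n$.

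\emph{Step 1: the Fisher information.}
Condition on $\xi$, $\zeta$, the seed and the labels, whose joint law does not depend on $a$. Put $\alpha_j=a\delta_j$. The density of the transcript relative to $\beta=0$ is $\prod_j\mathcal L_j(\alpha_j)$, where
\[
\mathcal L_j(\alpha)=(1+\alpha T_j)^{-1/2}\exp\Bigl(\frac{\alpha G_j^2}{2(1+\alpha T_j)}\Bigr).
\]
With $\omega_j=\alpha_jT_j/(1+\alpha_jT_j)$ we have $\alpha_j-\rho_j=\alpha_j\omega_j$, and the score for $a$ equals
\[
\sum_{j:\,\delta_j>0}\frac{\mu_j^2-\alpha_j\omega_j}{2a\alpha_j}.
\]
The summands are orthogonal martingales. Since $\mu_j$ has conditionally Gaussian increments, the process $\mu_j^4-6\mu_j^2\alpha_j\omega_j+3\alpha_j^2\omega_j^2$ is a martingale as well. Optional stopping and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:four}
\E\mu_j^4\le36\,\alpha_j^2\,\E\omega_j^2\qquad\text{at every stopping time bounded by }Q.
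\end{equation}
The second moment of the score is therefore at most $C\sum_j\E\omega_j^2$. We integrate the derivative of the density from $a$ to $a'$, apply the Cauchy--Schwarz inequality and remove the conditioning. The distance in the lemma is then at most $\Prob(\Xi^c)+C|a-a'|\sup_a\mathcal J(a)^{1/2}$, where
\[
\mathcal J(a)=\sum_j\E[\omega_j^2\mathbf 1_\Xi].
\]
It remains to show that $\mathcal J(a)\le CQ/(\kappa_np)$.

Let $t_j=T_j/p$, and let $f_j$ be the fraction of column $j$ that is read. Then $\sum_jf_j=Q/n$, and \eqref{eq:Xi} gives
\begin{equation}\label{eq:tf}
t_j\le Cf_j\log(e/f_j)\qquad\text{on }\Xi,
\end{equation}
with $t_j=0$ if $f_j=0$. For $\PR$ we have $\omega_j^2\le t_j^2\le Cf_j$ on $\Xi$, which settles this case.

\emph{Step 2: a change of measure.}
Fix $j$ and $\alpha\in(0,d]$. Condition on $\zeta$, the seed, the labels other than $\delta_j$, and a value of $\xi$ satisfying \eqref{eq:Xi}. Write $\E_\alpha$ for expectation when $\beta_j\sim\cN(0,\alpha)$ and $\E_0$ when $\beta_j=0$. The procedure is the same in both cases, since it does not see the labels. In both cases put $\omega(t)=\alpha T_j(t)/(1+\alpha T_j(t))$. We claim that
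\begin{equation}\label{eq:com}
\E_\alpha\omega(Q)^2\le C\,\E_0\omega(Q)^2 .
\end{equation}
Let $\nu$ be the first time at which $\alpha T_j\ge1$, or $Q$ if there is none. Then $\omega(\nu)\le\omega(Q)\le2\omega(\nu)$. Also $\alpha T_j(\nu)\le2$, because $d\log^2p\le1$. On $\mathcal F_\nu$, the density of the second law relative to the first is
\[
\frac1{\mathcal L_j(\alpha)}\ge\exp\Bigl(-\frac{(1+\alpha T_j)\mu_j^2}{2\alpha}\Bigr)\ge\exp\Bigl(-\frac{3\mu_j^2}{2\alpha}\Bigr),
\]
where $\mu_j$ is given by \eqref{eq:post} with $\alpha_j=\alpha$ at time $\nu$. Using $\omega\le1$, Markov's inequality and \eqref{eq:four}, we find
\[
\E_0\omega(\nu)^2\ge e^{-15}\bigl(\E_\alpha\omega(\nu)^2-\Prob_\alpha(\mu_j^2>10\alpha)\bigr)\ge e^{-15}\Bigl(1-\frac{36}{100}\Bigr)\E_\alpha\omega(\nu)^2 .
\]
This proves \eqref{eq:com}.

For $\PG$ and $\PF$, apply \eqref{eq:com} with $\alpha=a2^r/p$, for which $\omega(Q)\le1\wedge2^rt_j$. Sum over $r$ with the weights $w_r2^{-r}$, and put
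\[
\psi(t)=\sum_{r=1}^Mw_r\bigl(2^{-r}\wedge2^rt^2\bigr).
\]
Since $\Prob(\delta_j=0)\ge1/2$, we get
\begin{equation}\label{eq:psi}
\mathcal J(a)\le C\sum_j\E[\psi(t_j)\mathbf 1_\Xi\mid\delta_j=0]\le2C\sum_j\E[\psi(t_j)\mathbf 1_\Xi].
\end{equation}
Splitting the sum according to whether $2^{-r}\le t$ shows that
\begin{equation}\label{eq:geo}
\sum_{r\ge1}\bigl(2^{-r}\wedge2^rt^2\bigr)\le4t .
\end{equation}

\emph{Step 3: the class $\PG$.}
Here $w_r\le C/(r\kappa_n)$. Let $f_j>0$ and $q=\log(e/f_j)$. We use \eqref{eq:geo} for the terms with $r\ge q/2$ and bound the other minima by $2^rt_j^2$. By \eqref{eq:tf}, on $\Xi$,
\[
\kappa_n\psi(t_j)\le C\Bigl(\frac{t_j}{q}+2^{q/2}t_j^2\Bigr)\le C\bigl(f_j+f_j^{3/2}q^2\bigr)\le Cf_j .
\]
Summing over $j$ in \eqref{eq:psi} gives $\mathcal J(a)\le CQ/(\kappa_np)$.

\emph{Step 4: the class $\PF$.}
Write $t_j=t_j'+t_j''$, where $t_j'$ collects the reads that are among the first $R'=\lceil p^{1/3}\rceil$ in their row. By \eqref{eq:geo},
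\[
M\psi(t_j)\le4t_j\wedge2^{M+1}t_j^2\le8\bigl(t_j'+2^M(t_j'')^2\bigr).
\]
At most $Q/R'$ rows contribute to the $t_j''$. On $\Xi$ we thus have $\max_jt_j''\le Q\log^2p/(R'p)$ and $\sum_jt_j''\le Q\log^2p/p$. Since $2^MQ/p\le p^{2/25}$, for large $n$,
\[
2^M\sum_j(t_j'')^2\le p^{2/25-1/3}\log^4p\cdot\frac Qp\le\frac Qp .
\]

To bound $\E\sum_jt_j'$, consider a single read and condition on $\beta$, $y$, the seed and all earlier reads. These determine its row $i$ and the set $S$ of positions already read in that row. The conditional density of $\xi_i$ at $z$ is proportional to
\[
\exp\Bigl(-\frac{(1+\varphi)z^2}{2}+sz-|y_i-z|\Bigr),\qquad
\varphi=\sum_{j\in S}\beta_j^2,\quad s=\sum_{j\in S}\beta_jx_{ij}.
\]
This is a Gaussian density with mean $z_0=s/(1+\varphi)$ and variance at most one, multiplied by a factor that lies between $e^{-|z-z_0|}$ and $e^{|z-z_0|}$ after division by its value at $z_0$. The conditional second moment of $\xi_i$ is therefore at most $C(1+s^2)$, whatever the value of $y_i$. If $|S|<R'$, then $s^2\le(R')^2\|\beta\|_\infty^2\max_{i',j}x_{i'j}^2$, and this bound has expectation at most $Cp^{2/3}d\log^2p\to0$. Summing over the reads gives $\E\sum_jt_j'\le CQ/p$. Together with \eqref{eq:psi}, this yields $\mathcal J(a)\le CQ/(Mp)\le CQ/(\kappa_np)$.
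\end{proof}

\end{document}
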